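\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\bL}{\overline{L}}

\begin{document}
\title{\textbf{Stochastic homogenization of deterministic control problems by exact penalization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Van-Brunt's homogenization theorem for optimal control problems in a stationary ergodic environment. The state dynamics are nonlinear and locally controllable, with convex velocity sets. The Lagrangian may depend on the slow variables, is Lipschitz in time, is bounded and uniformly continuous for bounded controls, and grows faster than the speed. Our hypotheses follow from those of the original theorem. The method is to replace the state equation by a penalty which, for a Lipschitz terminal cost, leaves the value function unchanged at every scale. What remains is an unconstrained problem of linear growth, and no approximation, truncation or time change of the controls is needed.
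\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the averaging of a finite horizon control problem whose running cost oscillates randomly in space. Fix $T>0$, a probability space $(\Omega,\mathcal F,P)$ and a Lagrangian
\[
L\colon[0,T]\times\R^d\times\R^d\times\R^d\times\Omega\to\R,
\]
stationary and ergodic in its third argument. Each control $u\in\mathcal U:=L^\infty([0,T];\R^d)$ determines a trajectory through the \emph{state dynamics}
\begin{equation}\label{dynamics}
\dot x(s)=f(x(s),u(s))\quad(t<s\le T),\qquad x(t)=x.
\end{equation}
Given a terminal cost $\psi$ and a scale $\epsilon>0$, the \emph{value function} is
\begin{equation}\label{Veps}
V_\epsilon(t,x,\omega):=\inf_{u\in\mathcal U}\left\{\int_t^T L\Big(s,x(s),\frac{x(s)}{\epsilon},u(s),\omega\Big)ds+\psi(x(T))\right\}.
\end{equation}
The task is to find a non-random \emph{effective Lagrangian} $\tL$ such that $V_\epsilon$ converges, as $\epsilon\to0$, to
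\begin{equation}\label{Vtilde}
\tV(t,x):=\inf_{u\in\mathcal U}\left\{\int_t^T\tL(s,x(s),u(s))\,ds+\psi(x(T))\right\},
\end{equation}
where $x(\cdot)$ still obeys \eqref{dynamics}. Van-Brunt \cite{VB} obtained such a result, and our purpose is to prove it more simply. We also identify $\tV$ as the solution of the Hamilton--Jacobi equation with Hamiltonian
\begin{equation}\label{Htilde}
\tH(t,x,p):=\sup_{u\in\R^d}\big\{-p\cdot f(x,u)-\tL(t,x,u)\big\}.
\end{equation}

\subsection{Background and earlier results}

Homogenization of Hamilton--Jacobi equations began with the periodic theory of Lions, Papanicolaou and Varadhan \cite{LPV}. Convex stationary ergodic Hamiltonians were treated by Souganidis \cite{Sou} and by Rezakhanlou and Tarver \cite{RT}, who applied the subadditive ergodic theorem to the minimal action. Dal Maso and Modica \cite{DM} had used that theorem for random integral functionals. Armstrong and Souganidis \cite{AS} later gave a proof based on maximal subsolutions of the metric problem, and noted that it extends to slow spatial dependence. The results on Hamilton--Jacobi equations produce an effective equation. They do not by themselves express its solution in the form \eqref{Vtilde} with the original $f$.

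The closest work is \cite{VB}, whose numbering we quote from the 2018 preprint. It keeps the constraint \eqref{dynamics} throughout. For this reason it has to approximate by controls with piecewise constant velocity (Lemma 2.1 there), bound the controls by an iterated time change (Lemma 3.1), and retrace trajectories by means of local inverses of $f$ whenever a parameter moves (Lemmas 2.4, 2.5, 2.12 and 2.13). None of these steps occurs below, and we quote no homogenization result. Apart from elementary convex analysis, our proof of convergence uses only the ergodic theorems of Kingman and Wiener and one application of Filippov's selection lemma.

The individual devices are known. Exact penalization of a constraint by a distance is due to Clarke \cite{Cla}; see \cite{DF} for exact penalization of state equations. Homogenizing an increasing sequence of truncated integrands is the strategy of M\"uller \cite{Mul} and of Duerinckx and Gloria \cite{DG}. From \cite{VB} we keep the freezing of the slow variables on a time partition, and the steering argument for the continuity of $V_\epsilon$. The way we move the base point in the subadditive theorem is a form of the usual Egorov argument, found for instance in \cite[Proposition 4.1]{AS}. What we add is the observation that a single penalization lemma, uniform in $\epsilon$, both removes the dynamics before the limit and restores them afterwards.

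\subsection{Outline of the proof}

We allow the state to move with any velocity $v$, and charge $k$ times the discrepancy between $v$ and $f(x,u)$. The resulting Lagrangian is
\begin{equation}\label{Lk}
L_k(t,x,y,v,\omega):=\inf_{u\in\R^d}\big\{L(t,x,y,u,\omega)+k|v-f(x,u)|\big\},\qquad k\in\mathbb N.
\end{equation}
The argument has three parts.
\begin{enumerate}
\item If $\psi$ is Lipschitz, then $V_\epsilon$ is Lipschitz uniformly in $\epsilon$. Once $k$ exceeds its Lipschitz constant, violating the dynamics never pays. Hence $V_\epsilon$ \emph{equals} the value of the unconstrained problem for $L_k$.
\item The function $L_k$ stays within a constant of $k|v|$, and its modulus of continuity in $(t,x,y)$ does not depend on $v$. Curves may therefore be cut and joined by straight segments of any speed. This makes it easy to homogenize $L_k$ to a convex Lagrangian $\bL_k$.
\item We put $\tL(t,x,u):=\sup_k\bL_k(t,x,f(x,u))$. Part 1, applied to linear terminal costs, shows that on bounded sets the Legendre transform of $\bL_k$ is eventually independent of $k$. This gives the continuity of $\tL$. Part 1, applied to $\tL$, then identifies the limit with $\tV$.
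\end{enumerate}

\subsection{Assumptions and main results}

We write $B_r$ for the closed ball of radius $r$ about the origin, and $U^R$ for the same ball of radius $R$ in the control space. The slow variables are abbreviated to $z=(t,x)$, with $|z|=|t|+|x|$. Let $F(x):=f(x,\R^d)$ be the set of available velocities.

\begin{assumption}\label{A1}
$L$ is measurable in $\omega$, and there is an ergodic group $\{\varphi_y\}_{y\in\R^d}$ of measure preserving maps of $\Omega$ with $L(z,y+y',u,\omega)=L(z,y,u,\varphi_{y'}\omega)$.
\end{assumption}

\begin{assumption}\label{A2}
$L$ is bounded below, and is Lipschitz in $t$ with a constant $\Lambda$ independent of the other variables. For each $R$, the function $f$ is bounded and Lipschitz on $\R^d\times U^R$. Moreover, for $u\in U^R$, the function $|L|$ is bounded by a constant $L^*(R)$, and $L$ is uniformly continuous in $(z,y,u)$ with a modulus independent of $\omega$.
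\end{assumption}

\begin{assumption}\label{A3}
For each $a\ge0$, we have $L(t,x,y,u,\omega)-a|f(x,u)|\to\infty$ as $|u|\to\infty$, uniformly in the other variables.
\end{assumption}

\begin{assumption}\label{A4}
There is $\widetilde M$ with $0\in f(x,U^{\widetilde M})$ for all $x$. For each $R$ there are $\eta>0$ and $R'$ with $f(x,U^R)+B_\eta\subset f(x,U^{R'})$ for all $x$.
\end{assumption}

\begin{assumption}\label{A5}
$F(x)$ is convex for every $x$.
\end{assumption}

Assumption \ref{A4} provides $\delta>0$ and $M$ such that
\begin{equation}\label{delta}
B_\delta\subset f(x,U^M)\qquad\text{for all }x.
\end{equation}

\begin{theorem}\label{main1}
Under Assumptions \ref{A1}--\ref{A5} there are a continuous non-random function $\tL(t,x,u)$ and an event $\Omega_0$ of probability one with the following property. For every $\omega\in\Omega_0$ and every bounded uniformly continuous $\psi$,
\[
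\lim_{\epsilon\to0}V_\epsilon(t,x,\omega)=\tV(t,x)
\]
uniformly on compact subsets of $[0,T]\times\R^d$, where $\tV$ is given by \eqref{Vtilde} and \eqref{dynamics}.
\end{theorem}

\begin{theorem}\label{main2}
Under the same hypotheses, $\tH$ is finite and continuous, and $\tV$ is the only bounded uniformly continuous viscosity solution of
\begin{equation}\label{HJ}
-\partial_t\tV+\tH(t,x,D_x\tV)=0\ \text{ in }(0,T)\times\R^d,\qquad\tV(T,\cdot)=\psi.
\end{equation}
\end{theorem}

\begin{remark}
These statements contain Theorems 1.1 and 1.2 of \cite{VB}. To check this, denote the nine assumptions of that paper by (V1)--(V9).

Assumption \ref{A1} is (V1), and Assumption \ref{A2} follows from (V2)--(V4). The bounds in (V4) are required only almost surely, but the set on which they hold is invariant by stationarity, so we may restrict to it. Condition (V5) gives $\psi$ a bound and a modulus of continuity. The first half of Assumption \ref{A4} is (V6). The local inverses in (V8) show that $f(x,U^{R+\eta(R)})$ contains the open $\eta(R)$-neighbourhood of $f(x,U^R)$, which gives the second half. By (V9), $F(x)$ is an increasing union of convex sets, so Assumption \ref{A5} holds.

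Finally, with $f^*(R):=\sup_{x,\,|u|\le R}|f(x,u)|$, the first half of (V7) gives
\[
L\ge L_*(u)=\gamma(u)f^*(|u|+\lambda),\qquad\text{where }\lambda>0\text{ and }\gamma(u)\to\infty\text{ as }|u|\to\infty.
\]
By \eqref{delta}, $L-a|f|\ge(\gamma(u)-a)\delta$ for large $|u|$, which is Assumption \ref{A3}. We do not use the second half of (V7), the Lipschitz continuity of $L$ in $u$, or that of the local inverses.
\end{remark}

\section{Proof of main results}

Adding a constant to $L$, we assume from now on that $L\ge0$. By Assumptions \ref{A2} and \ref{A3}, for each $a\ge0$ we can fix $C_a\ge L^*(M)$ such that
\begin{equation}\label{Ca}
L(t,x,y,u,\omega)\ge a|f(x,u)|-C_a.
\end{equation}
All curves below are Lipschitz.

\subsection{Approximation scheme}

The functions $L_k$ of \eqref{Lk} are nonnegative, stationary, nondecreasing in $k$ and $\Lambda$-Lipschitz in $t$. They also satisfy
\begin{gather}
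\big|L_k(z,y,v,\omega)-k|v|\big|\le C_k,\label{linear}\\
|L_k(z,y,v,\omega)-L_k(z',y',v',\omega)|\le\rho_k(|z-z'|+|y-y'|)+k|v-v'|,\label{modulus}
\end{gather}
where $\rho_k$ is nondecreasing and concave, with $\rho_k(0+)=0$.

Indeed, a control in $U^M$ with $f(x,u)=0$ gives $L_k\le k|v|+L^*(M)$, while every control satisfies
\[
L+k|v-f|\ge k|v|+(L-k|f|).
\]
With \eqref{Ca} this proves \eqref{linear}. With Assumption \ref{A3} it shows that the infimum in \eqref{Lk} may be restricted to a ball $U^{R}$ depending only on $k$. Assumption \ref{A2} then gives \eqref{modulus} for some modulus. This modulus can be taken bounded by \eqref{linear}, and we replace it by its least concave majorant.

For a Borel function $\ell(t,x,v)$ which is bounded below, define the unconstrained value
\[
W[\ell](t,x):=\inf_{\xi(t)=x}\left\{\int_t^T\ell(s,\xi(s),\dot\xi(s))\,ds+\psi(\xi(T))\right\}.
\]
For $b,c\in\R^d$ and $\tau>0$, the cost of passing from $b$ to $c$ with the slow variables frozen at $z$ is
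\begin{equation}\label{S}
S^k_\epsilon(z;b,c,\tau,\omega):=\inf_{\xi(0)=b,\ \xi(\tau)=c}\int_0^\tau L_k\Big(z,\frac{\xi(s)}{\epsilon},\dot\xi(s),\omega\Big)ds.
\end{equation}
By \eqref{modulus}, both this infimum and the one in \eqref{Lk} may be taken over countable dense sets (of curves in $W^{1,1}$ and of controls, respectively). So $S^k_\epsilon$ is measurable in $\omega$.

\subsection{Technical lemmas}

We state two deterministic lemmas, whose proofs are in Section \ref{Tech}. Let $G(t,x,u)\ge0$ be continuous, and let $g(x,u)$ be either $f(x,u)$ or $f(x_0,u)$ for a fixed $x_0$. Call the pair $(G,g)$ \emph{admissible} if $G$ is $\Lambda$-Lipschitz in $t$ and
\[
G\le L^*(M)\ \text{ for }u\in U^M,\qquad G\ge a|g|-C_a\ \text{ for all }a\ge0.
\]
As in \eqref{Lk}, put $G_k(t,x,v):=\inf_u\{G(t,x,u)+k|v-g(x,u)|\}$. This function is upper semicontinuous, hence Borel.

\begin{lemma}[Exact penalization]\label{exact}
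For each $a\ge0$ there is $K(a)\ge a+1$ with the following property. Let $V$ be the value function, over $\mathcal U$, of any admissible pair $(G,g)$ with any $a$-Lipschitz terminal cost $\psi$, bounded or not. Then $V$ is $K(a)$-Lipschitz in $(t,x)$, and
\[
V=W[G_k]\qquad\text{for all }k\ge K(a).
\]
\end{lemma}

For each $\epsilon$ and $\omega$, the pair defining $V_\epsilon$ is admissible. So is the \emph{frozen pair} at $z=(t,x)$, namely $G(s,\xi,u)=L(z,\xi/\epsilon,u,\omega)$ and $g(\xi,u)=f(x,u)$.

\begin{lemma}[Freezing]\label{freeze}
Let $\ell(z,y,v)$ be continuous, with
\[
\big|\ell(z,y,v)-k|v|\big|\le C_k,\qquad|\ell(z,y,v)-\ell(z',y,v)|\le\rho_k(|z-z'|).
\]
Let $\psi$ be $(k-1)$-Lipschitz, and let $W$ be the unconstrained value for $(t,x,v)\mapsto\ell(t,x,x,v)$. Let $S(z;b,c,\tau)$ be the infimum of $\int_0^\tau\ell(z,\xi,\dot\xi)\,ds$ over curves from $b$ to $c$. For $t<T$ and $N\in\mathbb N$ put $\tau=(T-t)/N$, $t_i=t+i\tau$ and $D=2C_kT$. Then
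\[
\left|W(t,x)-\inf\Big\{\sum_{i=0}^{N-1}S(t_i,x_i;x_i,x_{i+1},\tau)+\psi(x_N)\Big\}\right|\le T\rho_k\Big(\frac{T+D}{N}\Big),
\]
where the infimum is over $x_1,\dots,x_N\in x+B_D$, and $x_0=x$.
\end{lemma}

\subsection{Continuity of the discretized problem}

\begin{lemma}\label{cont}
For all $\epsilon$ and $\omega$ we have $\big|S^k_\epsilon(z;b,c,\tau)-k|c-b|\big|\le C_k\tau$ and
\[
|S^k_\epsilon(z;b,c,\tau)-S^k_\epsilon(z';b',c',\tau')|\le\tau\rho_k(|z-z'|)+k|b-b'|+k|c-c'|+C_k|\tau-\tau'|.
\]
\end{lemma}

\begin{proof}
By \eqref{linear}, the cost of any arc differs from $k$ times its length by at most $C_k$ times its duration. This gives the first bound. The dependence on $z$ follows from \eqref{modulus}, so let $z=z'$.

Take a competitor $\xi$ for $(b,c,\tau)$ and a small $\sigma>0$, and put $r=\min(\tau,\tau')-\sigma$. Keep $\xi$ on $[\sigma,r]$, and extend it affinely on $[0,\sigma]$ and $[r,\tau']$ so that it runs from $b'$ to $c'$. The total length of the new arcs exceeds that of the removed arcs by at most $|b-b'|+|c-c'|$. The durations of the four arcs add up to $|\tau-\tau'|+4\sigma$. Hence the cost rises by at most
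\[
k|b-b'|+k|c-c'|+C_k(|\tau-\tau'|+4\sigma).
\]
Let $\sigma\to0$ and use symmetry.
\end{proof}

\subsection{Subadditive ergodic theorem}

We use the theorems of Kingman \cite{Kin} and Wiener \cite{Wie} in the following form; see also \cite{Kre}.

\begin{prop}\label{ergodic}
\begin{enumerate}
\item[(i)] If $\theta$ preserves $P$, and $X_n\ge0$ are integrable with $X_{n+m}\le X_n+X_m\circ\theta^n$, then $X_n/n$ converges almost surely.
\item[(ii)] If $Z$ is a bounded random variable and $y\mapsto Z(\varphi_y\omega)$ is continuous for every $\omega$, then $|B_r|^{-1}\int_{B_r}Z(\varphi_y\omega)\,dy\to\mathbb EZ$ almost surely as $r\to\infty$.
\end{enumerate}
\end{prop}

In (ii) no joint measurability of $\varphi$ is needed, since one may pass to the law of the random continuous function $y\mapsto Z(\varphi_y\omega)$.

\begin{lemma}\label{shape}
There are non-random functions $\bL_k(z,v)$ and an event $\Omega_0$ of probability one such that, for $\omega\in\Omega_0$ and $k\in\mathbb N$,
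\begin{equation}\label{limitS}
\lim_{\epsilon\to0}S^k_\epsilon(z;b,c,\tau,\omega)=\tau\bL_k\Big(z,\frac{c-b}{\tau}\Big)
\end{equation}
uniformly on bounded sets of $(z,b,c,\tau)$. The function $\bL_k$ is convex in $v$, nondecreasing in $k$ and $\Lambda$-Lipschitz in $t$, and it satisfies \eqref{linear} and \eqref{modulus}.
\end{lemma}

\begin{proof}
Fix $k,z,v,\tau$, and omit $k$ and $z$ from $S$. Rescaling and stationarity give
\begin{equation}\label{scaling}
S_\epsilon(b,c,\tau,\omega)=\epsilon S_1(b/\epsilon,c/\epsilon,\tau/\epsilon,\omega)=S_\epsilon(0,c-b,\tau,\varphi_{b/\epsilon}\omega).
\end{equation}

\noindent\textbf{Step 1}: \emph{Curves starting at the origin.} Concatenation of curves shows that $X_n:=S_1(0,nv,n)$ satisfies Proposition \ref{ergodic}(i) with $\theta=\varphi_v$. By Lemma \ref{cont}, $|X_n\circ\varphi_y-X_n|\le2k|y|$. Thus the limit of $X_n/n$ is invariant under every $\varphi_y$, and is almost surely a constant, which we call $\bL_k(z,v)$. Lemma \ref{cont} also allows $n$ to be replaced by the real number $\tau/\epsilon$. Therefore
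\[
Y_\epsilon:=|S_\epsilon(0,\tau v,\tau)-\tau\bL_k(z,v)|\to0\qquad\text{almost surely}.
\]

\noindent\textbf{Step 2}: \emph{Other starting points.} By \eqref{scaling} and Lemma \ref{cont}, the function
\[
b\mapsto Y_\epsilon(\varphi_{b/\epsilon}\omega)=|S_\epsilon(b,b+\tau v,\tau,\omega)-\tau\bL_k(z,v)|
\]
is $2k$-Lipschitz, and $Y_\epsilon$ is continuous in $\epsilon$. So $Z_j:=\sup_{\epsilon\le1/j}Y_\epsilon$ is a random variable, bounded by $2C_k\tau$, and $y\mapsto Z_j(\varphi_y\omega)$ is Lipschitz. By Proposition \ref{ergodic}(ii), almost surely, for all $j$ and $r$,
\[
\limsup_{\epsilon\to0}\int_{B_r}Y_\epsilon(\varphi_{b/\epsilon}\omega)\,db\le\lim_{\epsilon\to0}\int_{B_r}Z_j(\varphi_{b/\epsilon}\omega)\,db=|B_r|\,\mathbb EZ_j.
\]
The right side tends to $0$ as $j\to\infty$, by Step 1. Equi-Lipschitz functions which tend to $0$ in $L^1_{\rm loc}$ do so pointwise. Hence \eqref{limitS} holds almost surely for each fixed $(z,b,c,\tau)$.

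\smallskip
\noindent\textbf{Step 3}: \emph{Uniformity and convexity.} The right side of \eqref{limitS} inherits the bounds of Lemma \ref{cont}, as well as the monotonicity in $k$ and the Lipschitz bound in $t$. Let $\Omega_0$ be the event that \eqref{limitS} holds for every $k$ on a countable dense set of parameters. On $\Omega_0$, equicontinuity gives uniform convergence on bounded sets. Finally, for $0<\alpha<1$ and $w=\alpha v+(1-\alpha)v'$,
\[
S_\epsilon(0,w,1)\le S_\epsilon(0,\alpha v,\alpha)+S_\epsilon(\alpha v,w,1-\alpha),
\]
and the limit of this inequality is the convexity of $\bL_k(z,\cdot)$.
\end{proof}

\subsection{The effective Lagrangian and its coercivity}

For $z=(t,x)$ define
\begin{equation}\label{defL}
\bL(z,v):=\sup_k\bL_k(z,v),\qquad\tL(z,u):=\bL(z,f(x,u)),
\end{equation}
and let $\tH$ be given by \eqref{Htilde}. We also need the transforms
\[
H_k(z,p):=\sup_{v\in\R^d}\{-p\cdot v-\bL_k(z,v)\}.
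\]

Testing \eqref{S} with straight lines gives
\begin{equation}\label{upper}
0\le\bL_k(z,f(x,u))\le L^*(R)\qquad\text{for }u\in U^R.
\end{equation}
By Jensen's inequality, a convex function of $v$ which lies below $L_k(z,y,\cdot,\omega)$ for all $y$ and $\omega$ also lies below $\bL_k(z,\cdot)$. In view of Assumption \ref{A5} and \eqref{Ca}, this yields
\begin{equation}\label{lower}
\bL_k(z,v)\ge k\operatorname{dist}(v,F(x)),\qquad\bL_k(z,v)\ge a|v|-C_a\quad(k\ge a).
\end{equation}

\begin{lemma}\label{stable}
If $|p|\le a$ and $k\ge K(a)$, then $H_k(z,p)=\tH(z,p)$ for every $z$.
\end{lemma}

\begin{proof}
Fix $\omega\in\Omega_0$. Apply Lemma \ref{exact} to the frozen pair at $z$, with terminal cost $\xi\mapsto p\cdot\xi$ and initial point $(0,0)$. It shows that
\[
\inf_{c\in\R^d}\{S^k_\epsilon(z;0,c,T,\omega)+p\cdot c\}
\]
does not depend on $k\ge K(a)$. Since $k\ge|p|+1$, the first bound of Lemma \ref{cont} confines $c$ to $B_{2C_kT}$, and the same is true with the limit \eqref{limitS} in place of $S^k_\epsilon$. So the infimum converges to $-TH_k(z,p)$. Thus $H_k(z,p)$ is finite and independent of $k\ge K(a)$. As $H_k$ is nonincreasing in $k$, the common value is $H(z,p):=\inf_kH_k(z,p)$. In particular $H(z,\cdot)$ is finite and convex.

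It remains to see that $H=\tH$. By convex duality,
\[
\bL(z,v)=\sup_k\sup_p\{-p\cdot v-H_k(z,p)\}=\sup_p\{-p\cdot v-H(z,p)\},
\]
and therefore $H(z,p)=\sup_v\{-p\cdot v-\bL(z,v)\}$. By \eqref{lower}, $\bL(z,\cdot)=\infty$ off the closure of $F(x)$. Let $v$ belong to that closure, and let $0<\alpha<1$. Since $F(x)$ is convex and contains $B_\delta$, we have $\alpha v\in F(x)$. Also
\[
\bL(z,\alpha v)\le\alpha\bL(z,v)+(1-\alpha)L^*(M).
\]
Letting $\alpha\to1$, we see that the supremum over $v$ may be restricted to $F(x)$. It then equals $\tH(z,p)$.
\end{proof}

\begin{lemma}\label{admissible}
For each $R$ there is $k$ such that $\tL(z,u)=\bL_k(z,f(x,u))$ for all $z$ and all $u\in U^R$. Consequently $\tL$ is continuous and $(\tL,f)$ is admissible.
\end{lemma}

\begin{proof}
Take $\eta$ and $R'$ from Assumption \ref{A4}, put $a=L^*(R')/\eta$, and fix $k\ge K(a)$. Let $v=f(x,u)$ with $u\in U^R$, and let $j\ge k$. By \eqref{upper}, $0\le\bL_j(z,\cdot)\le L^*(R')$ on $v+B_\eta$. Hence a subgradient $-p$ of $\bL_j(z,\cdot)$ at $v$ has $|p|\le a$, and Lemma \ref{stable} gives
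\[
\bL_j(z,v)=-p\cdot v-H_j(z,p)=-p\cdot v-H_k(z,p)\le\bL_k(z,v).
\]
This proves the first claim, and with it the continuity of $\tL$. The remaining conditions for admissibility follow from \eqref{upper}, \eqref{lower} and Lemma \ref{shape}.
\end{proof}

\subsection{Convergence of the value functions}

\begin{proof}[Proof of Theorem \ref{main1}]
A uniform change in $\psi$ changes $V_\epsilon$ and $\tV$ by no more than the same amount. Since $\psi$ is a uniform limit of bounded Lipschitz functions, we may assume that it is $a$-Lipschitz. Fix $\omega\in\Omega_0$ and integers $j\ge K(a)$ and $k\ge K(j)$.

\smallskip
\noindent\textbf{Step 1}: \emph{$V_\epsilon\to W[\bL_k]$.} By Lemma \ref{exact}, $V_\epsilon$ is the unconstrained value for $L_k(t,x,x/\epsilon,v,\omega)$. Apply Lemma \ref{freeze} to $\ell=L_k(z,y/\epsilon,v,\omega)$, for which $S=S^k_\epsilon$. Apply it also to $\ell=\bL_k(z,v)$, for which $S$ is the right side of \eqref{limitS}, by Jensen's inequality. For $t<T$, $|x|\le r$ and any $N$ we obtain
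\[
|V_\epsilon-W[\bL_k]|(t,x)\le2T\rho_k\Big(\frac{T+D}{N}\Big)+N\sup\Big|S^k_\epsilon(z;b,c,\tau,\omega)-\tau\bL_k\Big(z,\frac{c-b}{\tau}\Big)\Big|.
\]
Here the supremum is over $z\in[0,T]\times B_{r+D}$, $b,c\in B_{r+D}$ and $0<\tau\le T$. At $t=T$ both functions equal $\psi$. Let $\epsilon\to0$, using Lemma \ref{shape}, and then let $N\to\infty$.

\smallskip
\noindent\textbf{Step 2}: \emph{$W[\bL_k]=\tV$.} Every trajectory of \eqref{dynamics} is a competitor for $W[\bL_k]$, and $\bL_k(z,f(x,u))\le\tL(z,u)$. Hence $W[\bL_k]\le\tV$.

In the other direction, Lemmas \ref{exact} and \ref{admissible} give $\tV=W[\tL_j]$, where
\[
\tL_j(z,v)=\inf_u\{\tL(z,u)+j|v-f(x,u)|\}=\inf_{w\in F(x)}\{\bL(z,w)+j|v-w|\}.
\]
So it suffices to show that $\tL_j\le\bL_k$. Since $F(x)$ is convex, $\tL_j(z,\cdot)$ is convex, and it is $j$-Lipschitz. At any $v$ it therefore has a subgradient $-p$ with $|p|\le j$. For every $u$,
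\[
\tL_j(z,v)+p\cdot v\le\tL_j(z,f(x,u))+p\cdot f(x,u)\le\tL(z,u)+p\cdot f(x,u).
\]
Taking the infimum over $u$ and using Lemma \ref{stable}, we conclude that
\[
\tL_j(z,v)+p\cdot v\le-\tH(z,p)=-H_k(z,p)\le\bL_k(z,v)+p\cdot v.\qedhere
\]
\end{proof}

\begin{remark}
Although the proof does not need it, $\tL$ agrees with the effective Lagrangian of \cite{VB}. Let $\omega\in\Omega_0$, $v=f(x,u)$ and $0<\tau\le T$. Let $\sigma_\epsilon$ be the infimal cost of steering the frozen pair at $z$ from $b$ to $b+\tau v$ in time $\tau$. We claim that $\sigma_\epsilon\to\tau\tL(z,u)$.

The lower bound holds because $\sigma_\epsilon\ge S^k_\epsilon(z;b,b+\tau v,\tau)$ for all $k$. For the upper bound take $\tau'<\tau$, and apply Lemma \ref{exact} to the frozen pair on a horizon of length $\tau'$, with terminal cost $a|\cdot-b-\tau'v|$. By \eqref{limitS}, there are controls for which the running and terminal costs add up to at most $\tau\tL(z,u)+o(1)$. Take $\eta$ and $R'$ from Assumption \ref{A4} with $R=|u|$. For $a$ large and then $\epsilon$ small, these controls end within $\eta(\tau-\tau')$ of $b+\tau'v$. A constant control in $U^{R'}$ completes the journey at cost at most $(\tau-\tau')L^*(R')$. Now let $\tau'\to\tau$.
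\end{remark}

\subsection{Homogenization of the Hamilton--Jacobi equation}

We use two standard facts, for which see \cite{Bar}. They concern \eqref{HJ} with a Hamiltonian that is uniformly continuous on $[0,T]\times\R^d\times B_a$ for every $a$. First, uniform limits of viscosity solutions are viscosity solutions. Second, if $V^1$ and $V^2$ are bounded uniformly continuous solutions and one of them is Lipschitz, then $\sup|V^1-V^2|\le\sup|V^1(T,\cdot)-V^2(T,\cdot)|$.

\begin{proof}[Proof of Theorem \ref{main2}]
On $\{|p|\le a+1\}$ we have $\tH=H_k$ for a fixed $k$, by Lemma \ref{stable}. There $\tH$ is bounded by $C_k$, is convex in $p$, and has modulus $\rho_k$ in $z$. So it is uniformly continuous on $\{|p|\le a\}$.

Suppose first that $\psi$ is bounded and Lipschitz. By Lemma \ref{exact}, $\tV$ is bounded and $K$-Lipschitz for some $K$. Let $\phi$ be a smooth function touching $\tV$ at $z=(t,x)$ with $0<t<T$, and put $q=\partial_t\phi(z)$ and $p=D_x\phi(z)$.

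If $\phi$ touches from above, run a constant control $u$ for a short time. This gives $0\le\tL(z,u)+q+p\cdot f(x,u)$ for every $u$, that is, $-q+\tH(z,p)\le0$.

If $\phi$ touches from below, take a control which is optimal up to $h^2$, so that
\[
\int_t^{t+h}\tL(s,x(s),u(s))\,ds+\tV(t+h,x(t+h))-\tV(t,x)\le h^2.
\]
Since $\tL\ge(K+1)|f|-C_{K+1}$, the trajectory has length $O(h)$ on $[t,t+h]$. Now insert $\tL\ge-p\cdot\dot x(s)-\tH(s,x(s),p)$ and replace $\tV$ by $\phi$. The terms containing $p\cdot(x(t+h)-x)$ cancel, leaving $h(q-\tH(z,p))\le o(h)$. Thus $-q+\tH(z,p)\ge0$, and $\tV$ solves \eqref{HJ}.

For general $\psi$, take bounded Lipschitz $\psi_n\to\psi$ uniformly. Their value functions $\tV_n$ converge uniformly to $\tV$, which is therefore a bounded uniformly continuous solution. Any other such solution is within $\sup|\psi-\psi_n|$ of $\tV_n$ for every $n$, and so equals $\tV$.
\end{proof}

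\section{Proof of technical lemmas}\label{Tech}

\subsection{Exact penalization}

\begin{proof}[Proof of Lemma \ref{exact}]
Put $A=C_a+\Lambda T$ and $K(a)=a+1+A+2A/\delta$.

\smallskip
\noindent\textbf{Step 1}: \emph{The Lipschitz bound.} Since $G\ge a|g|-C_a$, every trajectory satisfies
\begin{equation}\label{cut}
\int_r^TG(s,x(s),u(s))\,ds+\psi(x(T))\ge\psi(x(r))-C_a(T-r),\qquad t\le r\le T.
\end{equation}
Next, let $t<t+h\le T$ and $|x'-x|\le\delta h$, and let $\xi$ be the affine path from $(t,x)$ to $(t+h,x')$. By \eqref{delta}, $\dot\xi\in g(\xi(s),U^M)$ for each $s$. As $g$ is continuous and $U^M$ is compact, Filippov's lemma \cite{Fil} gives a measurable control with values in $U^M$ whose trajectory is $\xi$. Hence
\begin{equation}\label{steer}
V(t,x)\le Ah+V(t+h,x').
\end{equation}
Taking $r=t$ in \eqref{cut}, and $h=T-t$, $x'=x$ in \eqref{steer}, we get
\begin{equation}\label{terminal}
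|V(t,x)-\psi(x)|\le A(T-t).
\end{equation}

Now take any control for $(t,x)$, start it at time $t+h$ instead, and discard its final portion of duration $h$. The delay adds at most $\Lambda Th$ to the cost. By \eqref{cut} with $r=T-h$, discarding the end adds at most $C_ah$. So $V(t+h,x)\le V(t,x)+Ah$. Together with \eqref{steer}, this shows that $V$ is $A$-Lipschitz in $t$.

Given $x\ne x'$, put $h=|x-x'|/\delta$. If $t+h\le T$, then \eqref{steer} and the bound in $t$ give $V(t,x)-V(t,x')\le2Ah$. Otherwise \eqref{terminal} gives $V(t,x)-V(t,x')\le a|x-x'|+2Ah$. Thus $V$ is $K(a)$-Lipschitz.

\smallskip
\noindent\textbf{Step 2}: \emph{The penalty is exact.} Along a trajectory we have $G_k(s,x(s),\dot x(s))\le G(s,x(s),u(s))$, so $W[G_k]\le V$.

Conversely, let $k\ge K(a)$ and let $\xi$ be any curve with $\xi(t)=x$. The function $w(s):=V(s,\xi(s))$ is Lipschitz. Fix $s<T$ at which $w$ and $\xi$ are differentiable, and fix $u\in\R^d$. Used for time $h$ from $(s,\xi(s))$, the constant control $u$ costs $hG(s,\xi(s),u)+o(h)$. It ends at a point within $h|\dot\xi(s)-g(\xi(s),u)|+o(h)$ of $\xi(s+h)$. Since $V$ is $k$-Lipschitz,
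\[
w(s)\le hG(s,\xi(s),u)+kh|\dot\xi(s)-g(\xi(s),u)|+w(s+h)+o(h).
\]
Divide by $h$, let $h\to0$, and take the infimum over $u$. This gives $-w'(s)\le G_k(s,\xi(s),\dot\xi(s))$ for almost every $s$. Integrating,
\[
V(t,x)\le\int_t^TG_k(s,\xi(s),\dot\xi(s))\,ds+\psi(\xi(T)).
\]
As $\xi$ was arbitrary, $V\le W[G_k]$.
\end{proof}

\subsection{Freezing the slow variables}

\begin{proof}[Proof of Lemma \ref{freeze}]
For a curve with $\xi(t)=x$, let $I(\xi)$ be the functional whose infimum is $W(t,x)$, and let
\[
I^N(\xi):=\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\ell(t_i,\xi(t_i),\xi(s),\dot\xi(s))\,ds+\psi(\xi(T)).
\]
Both functionals are at least $\psi(x)+\operatorname{length}(\xi)-C_kT$, and both are at most $\psi(x)+C_kT$ on the constant curve. So in both infima we may discard all curves longer than $D$. In particular, $\inf I^N$ is unchanged by requiring $\xi(t_i)\in x+B_D$ for all $i$. Minimizing first over the arcs between these points shows that $\inf I^N$ is the discrete infimum in the statement.

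Let $\xi$ have length at most $D$, and let $\lambda_i$ be its length on $[t_i,t_{i+1}]$. Since $\rho_k$ is concave and nondecreasing,
\[
|I(\xi)-I^N(\xi)|\le\tau\sum_{i=0}^{N-1}\rho_k(\tau+\lambda_i)\le T\rho_k\Big(\frac{T+D}{N}\Big).
\]
The two infima therefore differ by at most this amount.
\end{proof}

\end{document}
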